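\documentclass[english]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\Ot}{\widetilde{O}}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Nested cores for the Penalized Knapsack Problem: exact algorithms for small weights and a conditional lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the 0--1 Penalized Knapsack Problem (PKP) the largest penalty among the packed items is deducted from their total profit. Dynamic programming solves it in $O(n\log n+nc)$ time for $n$ items and capacity $c$. For positive integer weights of at most $W$ we give a deterministic algorithm with running time $\Ot(nW^{3/2})$, whatever the capacity, the profits and the penalties are. It rests on a new result for the ordinary knapsack problem: the optimal values for $\Lambda$ consecutive capacities can be computed in $\Ot(n+W^2+\Lambda\sqrt W)$ time. The same result gives $\Ot(nc^{4/3})$ algorithms for the variant in which the $\Gamma$ largest penalties are deducted and for the $\Gamma$-robust knapsack problem, for which dynamic programming takes $O(\Gamma nc)$ time. We then show that, under the Strong Exponential Time Hypothesis, PKP cannot be solved in $\Ot(nc^{1-\eps}+c^{b})$ time for any constants $\eps>0$ and $b$. Under this hypothesis PKP, unlike the knapsack problem, has no $\Ot(n+\mathrm{poly}(W))$ algorithm. A factor $\sqrt W$ between the upper and the lower bound remains open.
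\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper studies the worst-case complexity of the 0--1 Penalized Knapsack Problem (PKP) of Ceselli and Righini \cite{CR}. Its input is an instance of the 0--1 Knapsack Problem (KP) in which every item also carries a penalty. A packing earns the profits of its items and pays the largest of their penalties.

Such a bottleneck term occurs when a batch takes as long as its slowest job, or a shelf is as high as its tallest item. It also occurs in robust optimization: PKP is the knapsack problem in the model of Bertsimas and Sim \cite{BS} when at most $\Gamma=1$ profit may fall below its nominal value.

Della Croce, Pferschy and Scatamacchia \cite{DPS} showed that one run of the classical dynamic program solves PKP in $O(n\log n+nc)$ time, where $n$ is the number of items and $c$ the capacity. In this sense the penalty is free. They also designed a core algorithm, which concentrates on the items near the split item. It performs well in experiments, although they observe that the penalties disturb the structure on which cores rely.

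For KP, cores have since acquired strong guarantees in terms of the largest weight $W$. Following \cite{PRW,CLMZ}, Bringmann \cite{Br} and Jin \cite{Jin} reached $\Ot(n+W^2)$ time, and Vaughn \cite{Va} simplified the method. After the discovery of subquadratic $(\min,+)$-convolution \cite{AV}, the exponent fell to $1.834+\eps$ for polynomially bounded data, by work of Zhou and of Chen, Mao and Zhang (see \cite{Zh}). To use these algorithms for PKP one calls them once per penalty value, which costs $\Ot(n^2+nW^{1.834+\eps})$. The dynamic knapsack algorithms of \cite{EMNSW,HNRS} avoid repeated calls but are approximate. This does not help, since PKP has no polynomial time approximation of bounded ratio unless $\mathcal P=\mathcal{NP}$ \cite{DPS}.

We ask whether the core approach has a worst-case guarantee for PKP, and whether the penalty is still free. Our main contribution is an algorithm that solves KP for $\Lambda$ consecutive capacities in $\Ot(n+W^2+\Lambda\sqrt W)$ time (Theorem~\ref{th:window}). It has three consequences.

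First, PKP can be solved in $\Ot(nW^{3/2})$ time. In fact the exact knapsack optimum can be maintained under insertions in $\Ot(W^{3/2})$ amortized time (Theorem~\ref{th:pkp}), which is polynomially less than the best known time for one KP. Second, the optimal values for all capacities up to $c$ can be computed in $\Ot(n+W^2+c\sqrt W)$ time. For $c\ge W^{1.1}$ this improves on the $\Ot(n+cW)$ bound of Kellerer and Pferschy \cite{KP} and on the reduction to convolution \cite{CMWW}. Third, the knapsack problem with $\Gamma$ uncertain profits or $\Gamma$ uncertain weights can be solved in $\Ot(nc^{4/3})$ time (Theorem~\ref{th:robust}). This improves on the $O(\Gamma nc)$ dynamic program (see Monaci, Pferschy and Serafini \cite{MPS}) when $\Gamma\ge c^{1/3+\eps}$.

We also show that the penalty is not free. Under the Strong Exponential Time Hypothesis (SETH), PKP has no $\Ot(nW^{1-\eps}+\mathrm{poly}(W))$ algorithm (Theorem~\ref{th:seth}). We do not close the gap between the exponents $1$ and $3/2$. The results are theoretical, and we make no claim about practical performance.

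Section~\ref{sec:not} fixes the notation. Section~\ref{sec:struct} collects structural properties and the analysis of a single core, largely following \cite{CLMZ,Br}. The new algorithm is given in Section~\ref{sec:exact} and applied to several penalties in Section~\ref{sec:robust}. Section~\ref{sec:hard} contains the lower bound and Section~\ref{sec:concl} some closing remarks.

\section{Notation and problem formulation}\label{sec:not}

Item $j$ has an integer weight $w_j\in\{1,\dots,W\}$, an integer profit $p_j\ge0$ and an integer penalty $\pi_j\ge0$. We write $w(X)$ and $p(X)$ for the total weight and profit of a set $X$. The problem is
\[
\mbox{(PKP)}\qquad z^*=\max\Big\{p(X)-\max_{j\in X}\pi_j \;:\; X\subseteq\{1,\dots,n\},\ w(X)\le c\Big\},
\]
where the empty set has value $0$. Arithmetic operations have unit cost and all our algorithms are deterministic. The symbol $\Ot$ hides factors polylogarithmic in $n$ and $W$, or in $n$ and $c$ for the bounds of Sections~\ref{sec:robust} and~\ref{sec:hard}.

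For a KP instance let $F(t)$ be the largest profit of a set of weight at most $t$, and $E(t)$ the largest profit of a set of weight exactly $t$. A maximum over no sets is $-\infty$. If $t$ is at least the total weight, then $F(t)$ is the total profit. We call a nonnegative integer $t$ below the total weight a \emph{target}. For a target, an optimal set to which no item can be added weighs more than $t-W$, so
\begin{equation}\label{eq:FE}
F(t)=\max\{E(t') : t-W<t'\le t\}.
\end{equation}

Until Section~\ref{sec:topkp} there are no penalties, and the items are listed from left to right by nonincreasing efficiency $p_j/w_j$, with ties broken by input position. The \emph{split item} $s(t)$ of a target $t$ is the first item at which the accumulated weight exceeds $t$. If $E(t)$ is finite, let $X_t$ be the set attaining it whose incidence vector is lexicographically largest. Statements about $X_t$ are vacuous otherwise. Put
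\[
R_t=\{j<s(t): j\notin X_t\},\qquad A_t=\{j\ge s(t): j\in X_t\}.
\]
The items of $R_t\cup A_t$ are said to be \emph{flipped} for $t$. By the definition of $s(t)$,
\begin{equation}\label{eq:bal}
0\le w(A_t)-w(R_t)<W .
\end{equation}
The \emph{core} of an interval $[t_0,t_1]$ of targets is $C=\{s(t_0),\dots,s(t_1)\}$. It satisfies
\begin{equation}\label{eq:core}
w(C)\le t_1-t_0+2W .
\end{equation}
A \emph{class} is the set of all items of one weight.

\section{Structural properties and basic tools}\label{sec:struct}

We first bound the weight of the flipped items that lie far from the split item. We then turn these bounds into a dynamic program for one core.

\subsection{Bounding the flipped items}

The following facts are standard (see, e.g., \cite{PRW}).

\begin{prop}\label{pr:exch}
Let $t$ be a target.
\begin{enumerate}
\item[(a)] There are no nonempty sets $R$ and $A$ of equal weight such that $R\cap X_t=\emptyset$, $A\subseteq X_t$, and all of $R$ lies to the left of all of $A$. In particular, $X_t$ contains an initial part of every class.
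\item[(b)] Fewer than $2W$ items are flipped for $t$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Replacing $A$ by $R$ would keep the weight, would not lower the profit, and would give a lexicographically larger vector.

(b) Start from the sum $0$. Add the weight of an unused item of $A_t$ if the sum is at most $0$, and subtract the weight of an unused item of $R_t$ otherwise. When one set is used up, finish with the other. By (\ref{eq:bal}), all sums lie in $(-W,W]$. Two equal sums would give subsets of $R_t$ and $A_t$ contradicting (a). Hence there are at most $2W$ sums, including the initial one.
\end{proof}

Sharper bounds come from the subset sums of dense multisets. The next statement results from applying Theorem~4.2 of \cite{BW} to the reduced multiset given by Theorem~4.1 of that paper, and multiplying back by the divisor.

\begin{theorem}[Bringmann and Wellnitz \cite{BW}]\label{th:bw}
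There is a constant $\gamma\ge1$ with the following property. Let a multiset of $m$ integers from $\{1,\dots,W\}$ have sum $\Sigma$ and largest multiplicity $\mu$. Let $\eta\ge\gamma\log_2^3(2m)$, suppose that $m^2\ge\eta\mu W$, and put $\lambda=\eta\mu W\Sigma/m^2$. Then there is an integer $d$ with $1\le d\le4\mu\Sigma/m^2$ such that every multiple of $d$ in $[\lambda,\frac34\Sigma-\lambda]$ is a subset sum of the multiset.
\end{theorem}

From now on $\eta=\gamma\log_2^3(4W^2)$ and $K=64\eta$. A \emph{separator} with parameters $(r,U,Z)$ is a set consisting of $r$ items from each of $U$ classes, where $r\le2W$, $rU^2\ge KW$, and $Z$ is the sum of the $U$ distinct weights. The next proposition follows the arguments of \cite{CLMZ,Br}. We keep $Z$ in the bound instead of replacing it by $UW$. This will allow us to charge running time to the weight of a separator.

\begin{prop}\label{pr:sep}
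Let $t$ be a target and $N$ a separator with parameters $(r,U,Z)$. If $\min N\ge s(t)$, the flipped items to the right of $\max N$ weigh at most $KWZ/U^2$ in total. If $\max N<s(t)$, the same holds for the flipped items to the left of $\min N$.
\end{prop}
\begin{proof}
Put $r'=\lceil r/2\rceil$ and $U'=\lceil U/2\rceil$. Taking majorities twice, we find $N'\subseteq N$ consisting of $r'$ items from each of $U'$ classes, such that either all or none of $N'$ is flipped. Let $Z'\le Z$ be the sum of its $U'$ distinct weights. We have $r'U'^2\ge8\eta W$ and $|N'|\le2W^2$. Thus Theorem~\ref{th:bw} applies to the weights in $N'$, with $\Sigma=r'Z'$ and
\[
\lambda=\eta WZ'/U'^2\le4\eta WZ/U^2,\qquad dW\le4\lambda,\qquad 8\lambda\le r'Z' .
\]
So every multiple of $d$ in $[\lambda,5\lambda]$ is the weight of a subset of $N'$.

We claim that every item set $Q$ with $w(Q)\ge5\lambda$ has a subset whose weight is such a multiple. Among any $d$ integers some nonempty subfamily has a sum divisible by $d$. Remove such subfamilies from $Q$, one at a time, while at least $d$ items remain. The removed weight grows in steps of at most $dW\le4\lambda$ and eventually exceeds $w(Q)-dW\ge\lambda$. When it first reaches $\lambda$, it lies in $[\lambda,5\lambda]$. This proves the claim.

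Let $B$ be the set of flipped items in the statement. If no item of $N'$ is flipped, the claim and Proposition~\ref{pr:exch}(a), applied to subsets of $N'$ and $B$, give $w(B)<5\lambda$. If $N'\subseteq A_t$, the same argument gives $w(R_t)<5\lambda$, and so $w(B)\le w(A_t)<5\lambda+W$ by (\ref{eq:bal}). If $N'\subseteq R_t$, it gives $w(A_t)<5\lambda$, and so $w(B)\le w(R_t)<5\lambda$. Finally, $Z\ge U^2/2$, whence $5\lambda+W\le(20\eta+2)WZ/U^2\le KWZ/U^2$.
\end{proof}

\subsection{Dynamic programming with a single core}

Let $B$ be an initial part of the item list, called the \emph{base}, and let $J$ be a set of items. The \emph{weight change} of a set $X$ on $J$ is $w(X\cap J)-w(B\cap J)$. The \emph{profit change} is defined in the same way. A \emph{table} for $J$ is an array $T$ such that every finite entry $T(y)$ is the profit change of some set with weight change $y$. Entries that are not stored are $-\infty$. The table \emph{covers} a target $t$ if, at the weight change of $X_t$, it is at least the profit change of $X_t$. The table for $J=\emptyset$ with $T(0)=0$ covers all targets.

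We enlarge $J$ by \emph{class updates}. Such an update adds items that are consecutive in a class of weight $a$ and lie either all outside or all inside $B$. It computes
\[
T'(y)=\max_{i\ge0}\{T(y\mp ia)+P(i)\}\qquad(|y|\le\delta)
\]
from the entries of $T$ in $[-\delta,\delta]$. Here $P(i)$ is the best profit change obtained by adding, respectively removing, $i$ of these items, and $\delta$ is the \emph{radius} of the update. The function $P$ is concave and can be read from prefix sums of the class. An update therefore takes $\Ot(1+\delta)$ time \cite{KP,AT}. A covered target $t$ stays covered if the weight changes of $X_t$ before and after the update both lie in $[-\delta,\delta]$.

For an interval $I$ of items, an \emph{outer table} of $I$ is a table for the items outside $I$ whose base consists of the items to the left of $I$. We denote by $D(I)$ the number of distinct weights in $I$.

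\begin{prop}\label{pr:close}
Let an outer table of $I$ cover an interval of targets whose split items lie in $I$. Then $E$ can be computed on these targets in $\Ot(D(I)\,w(I))$ time.
\end{prop}
\begin{proof}
For each of the targets, $0\le t-w(B)<w(I)$. The weight change of $X_t$ outside $I$ equals $t-w(B)-w(X_t\cap I)\ge-w(I)$. It increases to $t-w(B)$ as the items of $I$ are added. We add them by $D(I)$ class updates of radius $w(I)$. The resulting table $T$ is a table for all items and covers $t$, so $E(t)=p(B)+T(t-w(B))$.
\end{proof}

The next result is essentially Bringmann's algorithm \cite{Br}, with the split item replaced by a core.

\begin{prop}\label{pr:single}
On an interval of targets with core $C$, the function $E$ can be computed in $\Ot(n+W^2+D(C)\,w(C))$ time.
\end{prop}
\begin{proof}
We treat the two sides of $C$ separately. On one side, give the items of each class the ranks $1,2,\dots$ in order of increasing distance from $C$. By Proposition~\ref{pr:exch}(a), if an item is flipped, so are the items of smaller rank in its class. By part (b), items of rank at least $2W$ are never flipped, and they need no update.

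Let $r<2W$ be a power of two. Number the classes having at least $r$ items on this side by increasing distance of their item of rank $r$ from $C$. For a power of two $U<2W$, let $G(r,U)$ consist of the items with rank in $[r,2r)$ in the classes with numbers in $(U/2,U]$. These groups are disjoint and contain all items of rank below $2W$.

For each of our targets, the flipped items of $G(r,U)$ weigh at most $4KW^2/U$. If $rU^2<4KW$, this holds because the whole group weighs at most $rUW$. Otherwise $U\ge2$, and we may assume that the group is nonempty. The items of rank at most $r$ in the first $U/2$ classes then form a separator with parameters $(r,U/2,Z)$, where $Z\le UW/2$. It lies between $C$ and the group, so Proposition~\ref{pr:sep} gives the bound $2KW^2/U$.

Process the groups of both sides by decreasing $U$. For each $U$ there are $\Ot(1)$ groups, each meeting at most $U$ classes. The flipped items in all groups with parameter at least $U$ weigh $\Ot(W^2/U)$ in total, and we use this bound as the radius. Each $U$ thus costs $\Ot(W^2)$ time. We obtain an outer table of $C$ covering our targets, and Proposition~\ref{pr:close} completes the computation.
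\end{proof}

\section{An exact approach with nested cores}\label{sec:exact}

\subsection{Overview}

The core of $\Lambda$ targets may contain about $\sqrt\Lambda$ distinct weights, and then Proposition~\ref{pr:single} costs $\Lambda^{3/2}$. Cutting the core into pieces with few weights makes each piece cheap, but every piece needs its own outer table, at cost $W^2$. We therefore let the pieces share their outer tables. We group them into a hierarchy according to the number of distinct weights, and use the neighbors of each group as its separators. This section proves the following result.

\begin{theorem}\label{th:window}
For a KP instance with $n$ items of positive integer weight at most $W$, the optimal values for any $\Lambda$ consecutive capacities can be computed in $\Ot(n+W^2+\Lambda\sqrt W)$ time.
\end{theorem}

By (\ref{eq:FE}) and a sliding maximum, it suffices to compute $E$ on an interval of at most $\Lambda+W$ targets. Let $C$ be its core. By (\ref{eq:core}), we have to achieve the time $\Ot(n+W^2+w(C)\sqrt W)$.

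Put $u_\ell=2^\ell\lceil\sqrt{KW}\rceil$, and let $h$ be the first index with $u_h>W$. We partition the item list into \emph{segments} at each level $\ell=0,\dots,h$. At level $0$ we scan the items from left to right and close a segment as soon as it has $u_0$ distinct weights. At level $\ell\ge1$ we scan the segments of level $\ell-1$ and close their union as soon as it has at least $u_\ell$ distinct weights. Any remainder forms the last segment of the level. The construction takes $\Ot(n)$ time.

By induction on $\ell$, a segment of level $\ell$ has at most $2u_\ell$ distinct weights. It has at least $u_\ell$ unless it is the last one. Level $h$ has a single segment.

For a segment $\tau$ of level $\ell$, let $\tau^-$ and $\tau^+$ be its left and right neighbors on that level, which are empty if missing. Put $I(\tau)=\tau^-\cup\tau\cup\tau^+$. If $\sigma$ is the segment of the next level containing $\tau$, called its \emph{parent}, then $I(\tau)\subseteq I(\sigma)$. These intervals are the nested cores. Let $Z(\tau)$ be the sum of the $u_\ell$ smallest distinct weights in $\tau$, and set $Z(\tau)=0$ for a last or missing segment. Then
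\begin{equation}\label{eq:Z}
Z(\tau)\le\min\{w(\tau),\,u_\ell W\}.
\end{equation}
The radius used for $\tau$ is
\[
\delta(\tau)=KW\,\frac{Z(\tau^-)+Z(\tau^+)}{u_\ell^2}.
\]
A segment is \emph{active} if it meets $C$. The \emph{targets of} $\tau$ are those targets of our interval whose split item lies in $\tau$. Algorithm~\ref{alg} summarizes the approach.

\begin{algorithm}
\small
\caption{Nested cores}\label{alg}
\begin{algorithmic}[1]
\State Build the segments and give the segment of level $h$ the table $T(0)=0$.
\For{$\ell=h-1,\dots,0$ and every active segment $\tau$ of level $\ell$} \Comment{Step 1}
\State Copy the entries in $[-\delta(\tau),\delta(\tau)]$ from the table of the parent $\sigma$.
\State Add the items of $I(\sigma)\setminus I(\tau)$ by class updates of radius $\delta(\tau)$.
\EndFor
\For{every active segment $\tau$ of level $0$} \Comment{Step 2}
\If{$I(\tau)\subseteq C$}
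\State Solve the targets of $\tau$ from its table by Proposition~\ref{pr:close}.
\Else
\State Solve the targets of $\tau$ by Proposition~\ref{pr:single}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Step 1: Computing the outer tables}

\begin{prop}\label{pr:step1}
For every active segment $\tau$, Step 1 computes an outer table of $I(\tau)$ that covers the targets of $\tau$. It takes $\Ot(n+W^2+w(C)\sqrt W)$ time in total.
\end{prop}
\begin{proof}
We argue from the top level downwards. At level $h$ no item lies outside $I(\tau)$, so the assertion holds.

Let $\tau$ have level $\ell<h$ and parent $\sigma$, and let $t$ be a target of $\tau$. If there is an item to the right of $I(\tau)$, then $\tau^+$ is not the last segment. Since $u_\ell^2\ge KW$, it contains a separator with parameters $(1,u_\ell,Z(\tau^+))$, which lies to the right of $s(t)$. Likewise, if there is an item to the left of $I(\tau)$, then $\tau^-$ contains a separator with parameters $(1,u_\ell,Z(\tau^-))$. By Proposition~\ref{pr:sep}, the flipped items outside $I(\tau)$ weigh at most $\delta(\tau)$. So the weight change of $X_t$ on any set of items outside $I(\tau)$ lies in $[-\delta(\tau),\delta(\tau)]$.

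The target $t$ is also a target of $\sigma$, and the bases of $\sigma$ and $\tau$ agree outside $I(\sigma)$. Hence the copied table covers $t$, and it keeps doing so after every class update. This proves correctness.

Now fix a level $\ell<h$. The interval $I(\sigma)$ has at most $6u_{\ell+1}$ distinct weights. Each needs at most two updates, one on either side of $I(\tau)$. So $\tau$ costs $\Ot(u_\ell+u_\ell\,\delta(\tau))$. Every segment but the last has at least $u_\ell$ items, and $u_\ell\le W$. The terms $u_\ell$ therefore sum to at most $n+W$.

The active segments are consecutive, and all but the first and the last are contained in $C$. Among the active segments and their neighbors, at most four are thus not contained in $C$. We use the second bound of (\ref{eq:Z}) for these four and the first bound for the others. Since a segment is a neighbor of at most two segments,
\[
\sum_{\tau\text{ active}}u_\ell\,\delta(\tau)\;\le\;\frac{KW}{u_\ell}\,\big(2w(C)+8u_\ell W\big)\;\le\;2\sqrt{KW}\,w(C)+8KW^2 .
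\]
Summing over the $O(\log W)$ levels gives the stated time.
\end{proof}

\subsection{Step 2: Solving the smallest cores}

\begin{proof}[Proof of Theorem~\ref{th:window}]
Every target belongs to exactly one active segment $\tau$ of level $0$, and the targets of $\tau$ form an interval.

Suppose that $I(\tau)\subseteq C$. By Propositions~\ref{pr:step1} and~\ref{pr:close}, the targets of $\tau$ are solved in $\Ot(u_0\,w(I(\tau)))$ time, because $D(I(\tau))\le3u_0$. An item lies in at most three of the intervals $I(\tau)$. The total for these segments is therefore $\Ot(w(C)\sqrt W)$.

Only the first two and the last two active segments can have $I(\tau)\not\subseteq C$. The core of the targets of such a segment lies in $\tau\cap C$. It has at most $u_0$ distinct weights and weighs at most $w(C)$. Each of these at most four calls of Proposition~\ref{pr:single} costs $\Ot(n+W^2+w(C)\sqrt W)$. Together with Step 1, this is the required time.
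\end{proof}

\subsection{From capacities to penalties}\label{sec:topkp}

An insertion can be absorbed by giving up $W$ capacities of a known interval. So $W^{3/2}$ capacities, which cost $\Ot(W^2)$ time, last for $\sqrt W$ insertions.

\begin{theorem}\label{th:pkp}
Let $c$ and $W$ be given, and let $n$ items of positive integer weight at most $W$ be inserted one at a time into an empty instance. The exact knapsack optimum can be reported after every insertion in $\Ot(nW^{3/2})$ total time. Consequently, PKP can be solved in $\Ot(nW^{3/2})$ time.
\end{theorem}
\begin{proof}
Divide the insertions into phases of $L=\lceil\sqrt W\rceil$ items. At the start of a phase we compute $F$ for the current items on $[c-LW,c]$. When item $j$ arrives, we apply the recursion
\[
F_{\rm new}(t)=\max\{F(t),\,F(t-w_j)+p_j\}.
\]
After $i$ insertions of the phase, $F$ is known on $[c-(L-i)W,c]$, which contains $c$. An insertion costs $O(LW)=O(W^{3/2})$.

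For the first phase the initial values are trivial. Every later phase follows $L$ insertions, so it suffices to start it in $\Ot(W^2)$ time. Theorem~\ref{th:window} does this, except for its term $n$, which we remove as follows.

We keep the items in a balanced search tree ordered by efficiency, with subtree sums of weights and profits, and we keep one such tree for each class. By (\ref{eq:FE}), we need $E$ on an interval of $O(W^{3/2})$ targets. Its core $C$ has $O(W^{3/2})$ items by (\ref{eq:core}). We retain $C$ and, in each class, the $2W$ items nearest to $C$ on either side, or all of them if there are fewer. These $O(W^2)$ items are extracted in $\Ot(W^2)$ time.

Let $B_0$ be the set of items to the left of $C$ that are not retained. The trees give $w(B_0)$ and $p(B_0)$. As in the proof of Proposition~\ref{pr:single}, only retained items can be flipped. Hence $E(t)=p(B_0)+E'(t-w(B_0))$ on our targets, where $E'$ refers to the retained items. Algorithm~\ref{alg} computes these values of $E'$ in $\Ot(W^2)$ time.

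For PKP, insert the items by nondecreasing penalty, and let $z_j$ be the knapsack optimum after the $j$-th insertion. Then
\[
z^*=\max\Big\{0,\ \max_j\,(z_j-\pi_j)\Big\}.
\]
Indeed, a set attaining $z_j$ pays at most $\pi_j$. Conversely, a nonempty optimal set whose last item is $j$ pays exactly $\pi_j$ and has profit at most $z_j$.
\end{proof}

An optimal set is obtained by solving KP once on the best prefix. The faster of classical dynamic programming and \cite{Jin} does so in $\Ot(\min\{n^2W,\,n+W^2\})$ time, which is within the bound of the theorem.

\section{Several penalties and robust knapsack problems}\label{sec:robust}

For an integer $\Gamma\ge1$, let $\pi^\Gamma(X)$ be the sum of the $\Gamma$ largest penalties in $X$, or of all of them if $|X|\le\Gamma$. Reading the penalties as possible deviations gives the two knapsack problems of the model in \cite{BS}:
\begin{align*}
(\Gamma\mbox{-PKP})\qquad&\max\{p(X)-\pi^\Gamma(X) : w(X)\le c\},\\
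(\mbox{RKP})\qquad&\max\{p(X) : w(X)+\pi^\Gamma(X)\le c\}.
\end{align*}
The usual dynamic program records how many deviating items are packed, which costs a factor $\Gamma$ \cite{MPS}. We record this number only for heavy items, of which few fit, and leave the light items to Theorem~\ref{th:window}.

\begin{theorem}\label{th:robust}
For positive integer weights, nonnegative integer penalties and every $\Gamma$, the optimal values of $\Gamma$-PKP and RKP can be computed in $\Ot(nc^{4/3})$ time.
\end{theorem}
\begin{proof}
Number the items so that $0=:\pi_0\le\pi_1\le\dots\le\pi_n$. For $k\in\{0,\dots,n\}$ call item $j$ \emph{late} if $j>k$, and \emph{early} otherwise. As in \cite{BS},
\begin{equation}\label{eq:bs}
\pi^\Gamma(X)\le\Gamma\pi_k+\sum_{j\in X,\ j>k}(\pi_j-\pi_k).
\end{equation}
For each $X$, equality holds for some $k$ at which $X$ has at most $\Gamma$ late items. Take $k=0$ if $|X|\le\Gamma$, and the $(\Gamma+1)$-th largest index in $X$ otherwise.

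Given $k$, we assign to each item a \emph{size} and a \emph{value}. For an early item they are $w_j$ and $p_j$. For a late item they are $w_j$ and $p_j-\pi_j$ in $\Gamma$-PKP, and $w_j+\pi_j$ and $p_j$ in RKP. For the $k$ just chosen, a feasible set $X$ has total size at most $c$.

Put $V=\lceil c^{2/3}\rceil$ and $g=\min\{\Gamma,\lfloor c/V\rfloor\}$. An item is \emph{heavy} if its size exceeds $V$, and \emph{light} otherwise. For $0\le i\le g$ and $0\le y\le c$, let $H_k(i,y)$ be the largest value of a set of heavy items that has size at most $y$ and exactly $i$ late items. Let $F_k$ be the knapsack function of the light items, with sizes as weights and values as profits, after one correction for late items: in $\Gamma$-PKP the profit is raised by $\pi_k$, and in RKP the weight is lowered by $\pi_k$. All resulting weights lie in $\{1,\dots,V\}$.

The two optimal values are
\begin{align*}
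&\max_{k,i,y}\ \big\{H_k(i,y)+F_k(c-y)-(\Gamma-i)\pi_k\big\}&&\mbox{for $\Gamma$-PKP},\\
&\max_{k,i,y}\ \big\{H_k(i,y)+F_k\big(c-y-(\Gamma-i)\pi_k\big)\big\}&&\mbox{for RKP}.
\end{align*}
Indeed, by (\ref{eq:bs}) every finite term comes from a feasible set whose objective value is at least that term. Conversely, for an optimal set choose $k$ as above, and let $i$ and $y$ describe its heavy items. Then $i\le g$, and this term is at least the optimum. Evaluating all terms takes $O(n(g+1)c)=O(nc^{4/3})$ time.

We compute the arrays $H_k$ by bisecting the range of $k$. For a range $[a,b]$ we keep the array for the early items $j\le a$ and the late items $j>b$. For $[0,n]$ there are no such items. In passing to $[a,m]$ we insert the items $m<j\le b$ as late. In passing to $[m+1,b]$ we insert the items $a<j\le m+1$ as early. An item is skipped if it is light in the role concerned. There are $O(n\log n)$ insertions and array copies, each taking $O((g+1)c)$ time.

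For the light items we let $k$ increase from $0$ to $n$. For each size up to $V$ we keep two search trees ordered by value, one for early and one for late items. A step of $k$ moves one item. The items in one tree have a common corrected weight $a$, and only the best $\lfloor c/a\rfloor$ of them are needed. Each corrected weight belongs to at most two trees. So we extract $O(c\log c)$ items and discard those with nonpositive profit. Theorem~\ref{th:window} then gives $F_k$ on $[0,c]$ in $\Ot(c+V^2+c\sqrt V)=\Ot(c^{4/3})$ time.
\end{proof}

\section{Hardness results}\label{sec:hard}

For KP the terms $n$ and $\mathrm{poly}(W)$ are added, whereas in Theorem~\ref{th:pkp} they are multiplied. We show that under SETH a product cannot be avoided. We combine the Subset Sum reduction of \cite{DPS} with the following result.

\begin{theorem}[Direct-OR theorem of Abboud et al.\ \cite{ABHS}]\label{th:or}
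Assume SETH. For all $\eps',\beta>0$ there is $\alpha>0$ such that no algorithm solves the following problem in $O(N^{1+\beta-\eps'})$ time. Given $N$ Subset Sum instances, each with at most $\alpha\log N$ numbers and a target sum in $O(N^\beta)$, decide whether at least one has a solution.
\end{theorem}

\begin{theorem}\label{th:seth}
Assume SETH and let $0<\eps<1$ and $b\ge1$ be constants. Then PKP cannot be solved in $\Ot(nc^{1-\eps}+c^b)$ time, nor in $\Ot(nW^{1-\eps}+W^b)$ time, nor in $\Ot((n+R)^{2-\eps})$ time, where $R$ is the largest number in the input. This holds even for deciding whether $z^*>0$.
\end{theorem}
\begin{proof}
Take $N$ instances as in Theorem~\ref{th:or}, with target sums $S_1,\dots,S_N$, and delete from each the numbers exceeding its target sum. Put $m=\lceil\alpha\log N\rceil+1$ and $S=m\max_iS_i$. Add the number $S-S_i$ to instance $i$. The other numbers sum to less than $S$, so the new instance has a subset of sum $S$ exactly when the old one has a solution. It has at most $m$ numbers. Pad it with zeros to $2m$ numbers, so that a solution may be required to have exactly $m$ elements.

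Let $c=m(S+1)+S$. For every number $a$ of instance $i$ create an item with
\[
w=S+1+a,\qquad p=w+i,\qquad \pi=c+mi-1 .
\]
At most $m$ items fit into the knapsack. Consider a nonempty feasible set, and let $i$ be the largest instance index occurring in it. Its profit is at most $c+mi$ and it pays $c+mi-1$. Its value is therefore positive exactly when it has weight $c$ and consists of $m$ items of instance $i$. Hence $z^*>0$ exactly when one of the given instances has a solution.

The PKP instance has $n=\Ot(N)$, $W\le c=\Ot(N^\beta)$ and $R=\Ot(N+N^\beta)$. For $\beta=1/b$ the first two running times are $\Ot(N^{1+\beta-\beta\eps})$. For $\beta=1$ the third is $\Ot(N^{2-\eps})$. Each contradicts Theorem~\ref{th:or}.
\end{proof}

In particular, under SETH the $O(n\log n+nc)$ bound of \cite{DPS} admits no polynomial improvement in terms of $n$ and $c$ alone, although the corresponding bound for KP does.

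\section{Conclusions}\label{sec:concl}

Nested cores solve the knapsack problem at a cost of $\Ot(\sqrt W)$ per capacity, after an overhead of $\Ot(n+W^2)$. This gives an exact $\Ot(nW^{3/2})$ algorithm for PKP, and $\Ot(nc^{4/3})$ algorithms for the two robust problems with any $\Gamma$. Under SETH, a single bottleneck term already makes the problem polynomially harder than KP.

The true exponent of $W$ remains open between $1$ and $3/2$. In our method the factor $\sqrt W$ arises because a separator needs about $\sqrt W$ distinct weights when weights are not repeated. An improvement will probably have to exploit the arithmetic structure of cores with fewer weights.

\end{document}
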